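# The ETH threshold of the Grothendieck problem for rearrangement invariant norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a rearrangement invariant function space on $[0,1]$ and let $Y$ be a finite-dimensional normed space. We study the maximization of a quadratic form in $n$ spins $x_1,\dots,x_n\in Y$, subject to the step function $i\mapsto |x_i|_Y$ lying in the unit ball of $X$. For $X=L_p$ and $Y=\mathbb R$ this is the $\ell_p$ Grothendieck problem.

Assuming the Exponential Time Hypothesis (ETH), we determine the approximation threshold for every pair $X,Y$. It is the square of a constant $\Gamma(X,Y)\in[1,\infty]$ defined by a two-term Gaussian inequality. When $\Gamma<\infty$ and the norm can be evaluated efficiently, a deterministic algorithm achieves the factor $\Gamma^2+\varepsilon$. It runs in polynomial time if $X$ has finite cotype, and in time $n^{(\log\log n)^{O(1)}}$ in general. Under ETH, no constant factor below $\Gamma^2$ can be achieved in time $n^{(\log n)^{1-\varepsilon}}$.

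For $X=L_2$ the constant $\Gamma$ is the Gaussian type 2 constant of $Y$. We also characterize when $\Gamma$ is finite, and show that $\Gamma=1$ only for Euclidean balls.

## 1 Introduction

Given a symmetric matrix $A$ and a convex body $K$, how well can one approximate $\max_{x\in K}\langle x,Ax\rangle$? For the Euclidean ball this is an eigenvalue computation. For the cube, a logarithmic factor is achievable [10].

Kindler, Naor and Schechtman [18] studied the $\ell_p$ ball for $2<p<\infty$. Let $\gamma_p$ be the $L_p$ norm of a standard Gaussian variable. They proved that beating the factor $\gamma_p^2$ is Unique Games hard, and gave an algorithm that matches this as $p\to\infty$. Guruswami, Raghavendra, Saket and Wu [14] proved that $\gamma_p^2$ is the exact NP-hardness threshold. The matching algorithm was also found by Naor and Schechtman (see [17]). The authors of [18] expected sharp thresholds for much more general bodies. They asked what these thresholds are, and what happens for $p<2$.

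The closest general result is due to Bhattiprolu, Lee and Naor [9]. They obtain constant factor algorithms for symmetric norms with bounded type 2 constant. They also rule out such algorithms, under the Small Set Expansion Hypothesis, when the type 2 constant grows polynomially. These results do not identify the best factor, and they leave open the norms between the two regimes. For $p<2$, hardness under ETH is known at $p=4/3$ [5]. Bhattiprolu [8] recently treated $p=1$, with diagonal entries allowed, assuming that NP has no randomized quasipolynomial time algorithms.

In this paper we find the exact threshold, under ETH, for all rearrangement invariant norms and for vector-valued spins.

### 1.1 Our results

Fix a normed space $Y=(\mathbb R^d,|\cdot|_Y)$ and a rearrangement invariant Banach function space $X$ on $[0,1]$ in the sense of [7]. Examples are the $L_p$, Orlicz and Lorentz spaces. For an $\mathbb R^d$-valued random variable $\xi$ put
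$$\|\xi\|:=\big\|\,|\xi|_Y\big\|_X\in[0,\infty].$$
This depends only on the law of $\xi$. For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ put $\|x\|:=\|x_I\|$, where $I$ is uniform on $[n]$. An instance is a symmetric $nd\times nd$ matrix $A$. We write $Q(x)=\langle x,Ax\rangle$ and
$$\mathrm{Opt}(A):=\max\{Q(x):\|x\|\le 1\}.$$

A *model* is a pair $(\xi,\omega)$ of random variables with finitely many values, where $\xi$ takes values in $\mathbb R^d$. Let $\mu=\mathbb E[\xi\mid\omega]$. Let $G$ be, conditionally on $\omega$, a centered Gaussian vector with covariance $\mathrm{Cov}(\xi\mid\omega)$. Define
$$S(\xi,\omega):=\min\Big\{\|a_1\mu+b_1G\|^2+\|a_2\mu+b_2G\|^2:\ a_1^2+a_2^2=b_1^2+b_2^2=1\Big\},\tag{1}$$
$$\Gamma^2=\Gamma(X,Y)^2:=\sup_{(\xi,\omega),\ \xi\ne0}\frac{S(\xi,\omega)}{\|\xi\|^2}.\tag{2}$$

**Theorem 1.1.** *Fix $X$, $Y$ and $\varepsilon>0$.*

1. *Suppose that $\Gamma<\infty$ and that the norms of $X$ and $Y$ can be evaluated in polynomial time. Then a deterministic algorithm finds $x$ with $\|x\|\le1$ and $Q(x)\ge \mathrm{Opt}(A)/(\Gamma^2+\varepsilon)$. It runs in polynomial time if $X$ has finite cotype. In general it runs in time $n^{(\log\log n)^{O(1)}}$ times a polynomial in the input length.*

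2. *Assume ETH, and let $C<\Gamma^2$ be a constant. Then no algorithm running in time $n^{(\log n)^{1-\varepsilon}}$ approximates $\mathrm{Opt}(A)$ within a factor $C$. If $X\subseteq L_p$ for some $p>1$, which is automatic when $\Gamma<\infty$, this holds even for matrices whose $d\times d$ diagonal blocks vanish.*

The next result evaluates the threshold in three situations. Throughout, $g,g_1,g_2,\dots$ are standard Gaussian variables, independent of each other and of everything else.

**Theorem 1.2.**

1. *If $X=L_p$ with $2\le p<\infty$, then $\Gamma$ is the least $T$ such that*
$$\Big(\mathbb E\Big|\sum_j g_jy_j\Big|_Y^p\Big)^{1/p}\le T\Big(\sum_j|y_j|_Y^2\Big)^{1/2}\qquad\text{for all } y_1,y_2,\ldots\in Y.$$

2. *$\Gamma<\infty$ if and only if there is a constant $C$ such that, for every scalar model $(f,\omega)$,*
$$\big\|g\cdot\mathbb E[f^2\mid\omega]^{1/2}\big\|_X\le C\|f\|_X .\tag{3}$$

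3. *$\Gamma=1$ if and only if $Y$ is Euclidean and the norm of $X$ is a multiple of the $L_2$ norm.*

For $Y=\mathbb R$, part 1 recovers the threshold $\gamma_p^2$. For $p=2$, it shows that under ETH the squared Gaussian type 2 constant of *any* finite-dimensional space is an exact computational threshold. By part 3, under ETH the Euclidean ball is the only body in our class with a polynomial time approximation scheme.

**When $p$ is smaller than 2.** Taking $\omega$ constant in (3) shows that $\Gamma<\infty$ forces $X\subseteq L_2$. So under ETH the zero-diagonal problem of [18] has no polynomial time constant factor approximation for any $1<p<2$.

**Type 2 is not necessary.** The map in (3) is sublinear and bounded on $L_s$ for $2\le s<\infty$. By interpolation, (3) holds in every Lorentz space $L_{p,r}$ with $2<p<\infty$. The space $L_{p,1}$ has finite cotype but no nontrivial type [11]. It nevertheless admits a polynomial time constant factor algorithm.

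**The mean cannot be dropped.** One might expect the threshold to be the square of the centered constant $\Gamma_0:=\sup\|G\|/\|\xi\|$. This is false. For the scalar norm $\max\{\|f\|_2,\sqrt{\pi/2}\,\|f\|_1\}$ we have $\|G\|=\|G\|_2\le\|\xi\|$, so $\Gamma_0=1$. On the other hand $\Gamma>1$ by Theorem 1.2.

### 1.2 The relation to spin glass models

As explained in [18], $-\mathrm{Opt}(A)$ is the ground state energy of a spin glass in a hard-wall potential well. A one-body potential $v$ gives the well $\frac1n\sum_i v(|x_i|_Y)\le v(1)$, which is the unit ball of an Orlicz norm. Here the budget is proportional to the number of particles, whereas [18] uses a fixed total budget. For $v(t)=t^p$ the two differ only by scaling. Theorem 1.1 applies to every Young function $v$, with no convexity assumption on $v(\sqrt t)$.

Formula (2) suggests an explanation of the threshold. In the worst case, an efficient procedure can reproduce the local means and covariances of a ground state, but only with Gaussian fluctuations. Its one additional freedom is to trade the mean against the fluctuations, as in (1).

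### 1.3 About the techniques

Ordinary Gaussian rounding is not exact for a general norm, because the empirical distribution of a correlated Gaussian vector need not concentrate. We use instead the fact that, up to a factor $1+\delta$, a rearrangement invariant norm on $n$ spins is controlled by $O(\log n)$ convex statistics. We round by a walk that stays orthogonal to the gradients of the heat extensions of these statistics. The output is then majorized by the Gaussian law, up to a small error, with no failure probability.

Each step of the walk gives up $O(\log n)$ directions. A preliminary enumeration moves the important directions into the mean, which is why means appear in (1). Walks constrained by linear conditions come from discrepancy theory [4, 20], and were used for rounding in [2] and for spin glasses in [25]. The enumeration is in the spirit of subspace enumeration [3] and global correlation rounding [6].

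For hardness we replace the long code by Wiener chaos. We start from the Harrow–Montanaro hardness of finding a product state [15], which is also the starting point in [5]. From it we build a space of Gaussian polynomials. If the formula is satisfiable, this space approximates every function of one hidden Gaussian projection. Otherwise all of its kernels have small contractions, and the fourth moment theorem makes every element nearly Gaussian. Small contractions were used for algorithmic purposes by De and Servedio [12].

## 2 Preliminaries and notation

We normalize $X$ so that $\|1\|_X=1$, which does not affect $\Gamma$. The Euclidean norm is denoted by $|\cdot|$. Implicit constants may depend on $X$ and $Y$.

For a random variable $f\ge0$, let $f^*$ be its decreasing rearrangement, and put
$$f^{**}(s):=\frac1s\int_0^sf^*=\min_{t\ge0}\Big\{t+\frac1s\,\mathbb E(f-t)_+\Big\}.\tag{4}$$
The minimum is attained at $t=f^*(s)$. We use the following standard facts [7, Chapter 2], for $f,h\ge 0$.

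* **(F1)** $\mathbb Ef\le\|f\|_X\le\sup f$.
* **(F2)** If $f^{**}\le h^{**}$ then $\|f\|_X\le\|h\|_X$. In particular, conditional expectations contract $\|\cdot\|$. Also, if $\lambda\ge1$ and $\Pr[f>t]\le\lambda\Pr[h>t]$ for all $t$, then $\|f\|_X\le\lambda\|h\|_X$.
* **(F3)** $\|\cdot\|$ is lower semicontinuous under convergence in law. This is the Fatou property.

By (F3), the minimum in (1) is attained. The space $X$ has finite cotype if and only if it is $q$-concave for some $q<\infty$ [19, Section 1.f].

Since $G$ is conditionally symmetric, $\|a\mu+bG\|$ depends only on $|a|$ and $|b|$, and it is at least $|b|\,\|G\|$. Hence $\|G\|^2\le S\le\|\mu\|^2+\|G\|^2$, and so
$$\Gamma_0^2\le\Gamma^2\le1+\Gamma_0^2.\tag{5}$$
Taking $\xi$ constant shows that $\Gamma\ge1$.

**Lemma 2.1.** *For every model,*
$$S(\xi,\omega)=\sup\big\{\alpha+\beta:\ \alpha a^2+\beta b^2\le\|a\mu+bG\|^2\ \text{ for all }a,b\in\mathbb R\big\}.$$

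*Proof.* The function $F(t)=\|\sqrt t\,\mu+\sqrt{1-t}\,G\|^2$ on $[0,1]$ is nonnegative and lower semicontinuous. By homogeneity, $S/2$ is the least value of $wF(t_1)+(1-w)F(t_2)$ subject to $wt_1+(1-w)t_2=1/2$ and $w\in[0,1]$. This is the convex envelope of $F$ at $1/2$. That envelope is the supremum of the affine minorants $\alpha t+\beta(1-t)$ of $F$. ∎

*Proof of Theorem 1.2.* **Part 1.** Suppose $\sum_j|y_j|_Y^2=1$. Let $\omega$ be constant, and let $\xi=\pm y_j/|y_j|_Y$ with probability $|y_j|_Y^2/2$ for each sign. Then $\|\xi\|=1$ and $S=\|\sum_jg_jy_j\|^2$, so $\Gamma\ge T$.

Conversely, take any model. Put $(a,b)=(g,1)$ in Lemma 2.1 and average over $g$. Since $p\ge2$, this gives $S\le(\mathbb E|g\mu+G|_Y^p)^{2/p}$. Given $\omega$, the vector $g\mu+G$ is a centered Gaussian with covariance $\mathbb E[\xi\xi^{\mathsf T}\mid\omega]$. Therefore
$$\mathbb E\big[|g\mu+G|_Y^p\mid\omega\big]\le T^p\,\mathbb E\big[|\xi|_Y^2\mid\omega\big]^{p/2}\le T^p\,\mathbb E\big[|\xi|_Y^p\mid\omega\big],$$
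and $S\le T^2\|\xi\|^2$.

**Part 2.** By (5) it suffices to decide when $\Gamma_0<\infty$. Applying the definition of $\Gamma_0$ to $f$ times a random sign times a fixed unit vector gives (3). Conversely, apply (3) to each of the $d$ coordinates of $\xi$.

**Part 3.** The "if" direction follows from part 1. Suppose that $\Gamma=1$. The inequality $S\le\|\xi\|^2$ extends to all square integrable $\xi$: approximate $\xi$ by conditional expectations and use (F2) and (F3).

First consider scalar variables, and rescale the norm so that $\|g\|=1$. Models with constant $\omega$ give $\|f\|\ge\|f\|_2$ for all $f$. Let $f$ be symmetric with $\mathbb Ef^2=1$, taking finitely many values $f_i$ with probabilities $p_i>0$. Put $\xi_t=\sqrt t f+\sqrt{1-t}\,g$. By (F3) there is a largest $t\in[0,1]$ with $\|\xi_t\|=1$.

Suppose that $t<1$, and take $t'>t$ close to $t$. Let $\psi_i$ be supported on $[-1,1]$ and equal there to the polynomial of degree at most two with
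$$\int\psi_i=0,\qquad\int y\,\psi_i=p_i(\sqrt{t'}-\sqrt t)f_i,\qquad\int y^2\psi_i=p_i(t'-t)(f_i^2-1).$$
Then $\sum_i\psi_i=0$. For each $i$, add $\psi_i$ to the density of $\xi_t$ on the event $\{f=f_i\}$. The densities remain nonnegative when $t'$ is close to $t$. We obtain a coupling of $\xi_t$ with an index $\omega$ for which $(\mu,G)$ has the law of $(\sqrt{t'}f,\sqrt{1-t'}g)$.

For this pair $S\le1$, while the squared $L_2$ norms of the two terms in (1) always sum to 1. So at the minimum, the norm of each term equals its $L_2$ norm. One of the terms has $|a_j|\ge|b_j|$ and $a_j\ne0$. In law it is a nonzero multiple of $\xi_{t''}$ for some $t''\ge t'$, contradicting the choice of $t$. Thus $t=1$ and $\|f\|=\|f\|_2$. It follows that $X=L_2$.

By part 1, the Gaussian type 2 constant of $Y$ is now 1. Choose coordinates in which the Euclidean ball is the minimal volume ellipsoid containing the unit ball of $Y$, so that $|\cdot|_Y\ge|\cdot|$. By John's theorem there are $y_j$ with $|y_j|_Y=|y_j|$ and $\sum_j y_jy_j^{\mathsf T}=I$. A standard Gaussian vector $\mathbf g$ then satisfies $\mathbb E|\mathbf g|_Y^2\le d=\mathbb E|\mathbf g|^2$. Hence the two norms coincide. ∎

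ETH asserts that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [16]. We need the following theorem. It is obtained by applying [15, Lemmas 6 and 7] to the protocol of [1].

**Theorem 2.2 (Harrow–Montanaro).** *Fix $\eta>0$. In time $\exp(\sqrt N(\log N)^{O(1)})$, a 3SAT formula with $N$ clauses can be mapped to an operator $0\preceq M_0\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$ with the following properties. If the formula is satisfiable, then $M_0$ fixes a unit vector of the form $u\otimes v$. Otherwise $\langle u\otimes v,M_0(u\otimes v)\rangle\le\eta$ for all unit vectors $u,v$.*

For a symmetric $j$-tensor $f$ over a Euclidean space, let $I_j(f)$ be its multiple Wiener integral. This is a polynomial of degree $j$ in a standard Gaussian vector, and $\mathbb E\,I_j(f)I_j(h)=j!\langle f,h\rangle$. For $1\le i<j$, let $f_{(i)}$ be $f$ viewed as a matrix, with $i$ indices for the rows and $j-i$ for the columns.

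**Theorem 2.3 (Nualart–Peccati [22], Peccati–Tudor [23]; see [21, Chapters 5 and 6]).** *Consider a sequence of random vectors of fixed length whose entries are multiple Wiener integrals of fixed orders. Suppose that the covariance matrices converge, and that every kernel $f$ satisfies $\|f_{(i)}f_{(i)}^{\mathsf T}\|_{HS}\to0$ for all $i$. Then the vectors converge, in law and in all moments, to a Gaussian vector with the limiting covariance.*

We suppress rounding errors. Convex programs and spectral decompositions can be computed with exponentially small error [13]. Gaussian integrals in the fixed dimension $d$ can be computed with any inverse polynomial error. The estimates below have room for such errors.

## 3 A $(\Gamma^2+\varepsilon)$ approximation algorithm

Assume that $\Gamma<\infty$, and fix a small $\delta\in(0,1/10)$. We may assume that $A$ has a positive eigenvalue, since otherwise $x=0$ is optimal. Let $x^*$ be an optimizer, with $\|x^*\|=1$. By (F1), $|x_i^*|_Y\le n$ for all $i$.

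**The relaxation.** Put $\theta_l=\delta(1+\delta)^l$ for $0\le l\le L$, where $L=O_\delta(\log n)$ is the least integer with $\theta_L\ge4\Gamma n$. Fix a finite symmetric subset $\mathcal N$ of the unit sphere of $Y$ whose convex hull contains the ball of radius $1/(1+\delta)$.

A *profile* is a sequence $n=k_0\ge k_1\ge\dots\ge k_L$ whose terms have the form $0$ or $\min\{n,(1+\delta)^j\}$ with $j\ge0$ an integer. These are monotone sequences of length $O_\delta(\log n)$ with $O_\delta(\log n)$ possible values, so there are $n^{O_\delta(1)}$ profiles. Let $f_k$ be the variable with values in $\{\theta_l\}$ and $\Pr[f_k\ge\theta_l]=k_l/n$. Call $k$ *admissible* if $\|f_k\|_X\le1+5\delta$.

For admissible $k$, let $\mathcal W$ be the set of pairs $(m,W)$ with $m\in\mathbb R^{nd}$ and $W\succeq mm^{\mathsf T}$ for which there are random variables $\xi_1,\dots,\xi_n$, with values in $\bigcup_l\theta_l\mathcal N$, satisfying
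$$\mathbb E\xi_i=m_i,\qquad\mathbb E\xi_i\xi_i^{\mathsf T}\succeq W_{ii},\qquad\sum_i\Pr[|\xi_i|_Y\ge\theta_l]\le k_l\quad\text{for all } i,l.\tag{6}$$
This is a compact convex set described by a semidefinite program. It follows from (6) that
$$\|\xi_I\|\le1+5\delta.\tag{7}$$
Multiplying the $\xi_i$ by random signs shows that $(0,W')\in\mathcal W$ whenever $(m,W)\in\mathcal W$ and $0\preceq W'\preceq W$. Let $V=\max_{\mathcal W}\langle A,W\rangle$.

**Claim 3.1.** *For some admissible profile, $(x^*,x^*x^{*\mathsf T})\in\mathcal W$.*

*Proof.* Let $l(i)$ be the least $l$ with $\theta_l\ge(1+\delta)|x_i^*|_Y$. Then $x_i^*$ is the mean of a variable $\xi_i$ with values in $\theta_{l(i)}\mathcal N$, and $\mathbb E\xi_i\xi_i^{\mathsf T}\succeq x_i^*x_i^{*\mathsf T}$. Round the counts $|\{i:l(i)\ge l\}|$ up to obtain a profile $k$. Since $\theta_{l(i)}\le(1+\delta)^2|x_i^*|_Y+\delta$, (F2) gives
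$$\|f_k\|_X\le(1+\delta)\big((1+\delta)^2+\delta\big)\le1+5\delta.\qquad∎$$

The algorithm tries all admissible profiles. We analyze the one given by Claim 3.1, for which $V\ge\mathrm{Opt}(A)$.

**Lemma 3.2.** *We have $V\le R\cdot\mathrm{Opt}(A)$, where $R=O(\log\log n)$ in general and $R=O(1)$ if $X$ has finite cotype.*

*Proof.* Let $W$ attain $V$, and let $Z\in(\mathbb R^d)^n$ be a centered Gaussian vector with covariance $W$. Then $V=\mathbb EQ(Z)\le\mathrm{Opt}(A)\,\mathbb E\|Z\|^2$.

Let $h=|Z_I|_Y$, a single random variable depending on both $Z$ and $I$. Apply (5) to the model consisting of $\xi_I$ times a random sign, with $\omega=I$. Together with (6), (7) and (F2), this gives $\|h\|_X\le2\Gamma$. It remains to compare $\mathbb E\|Z\|^2$ with $\|h\|_X^2$.

Suppose that $X$ is $q$-concave, where we may take $q\ge2$. Gaussian moments of a norm are equivalent, so
$$(\mathbb E\|Z\|^q)^{1/q}\lesssim\big\|\big((\mathbb E|Z_i|_Y^q)^{1/q}\big)_i\big\|_X\lesssim\big\|(\mathbb E|Z_i|_Y)_i\big\|_X\le\|h\|_X.$$

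In general, for $2^j\le n$ let $N_j(x)$ be the average of the $2^j$ largest numbers $|x_i|_Y$. By (4), $\mathbb EN_j(Z)\le h^{**}(2^j/n)$. Each $N_j$ is a norm, so $N_j(Z)/\mathbb EN_j(Z)$ has a subgaussian tail with an absolute constant. The maximum $U$ of these $O(\log n)$ ratios therefore satisfies $\mathbb EU^2=O(\log\log n)$.

For each value of $Z$, the function $f(i)=|Z_i|_Y$ satisfies $f^{**}\le2Uh^{**}$. Indeed, $f^{**}$ is nonincreasing and constant on $(0,1/n]$, while $h^{**}$ is nonincreasing and $s\,h^{**}(s)$ is nondecreasing. By (F2), $\|Z\|\le2U\|h\|_X$. ∎

Rescale $A$ so that $V=1$. Then $1/R\le\mathrm{Opt}(A)\le1$.

**Lemma 3.3.** *One can compute a matrix $\Lambda$ with $\Lambda\succeq0$, $\Lambda\succeq A$, and $\langle\Lambda,W\rangle\le2$ for all $(m,W)\in\mathcal W$.*

*Proof.* For every $W\succeq0$,
$$\inf_{\Lambda\succeq0,\ \Lambda\succeq A}\langle\Lambda,W\rangle=\mathrm{tr}\,(W^{1/2}AW^{1/2})_+=\max_{0\preceq W'\preceq W}\langle A,W'\rangle.$$
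The right side is at most $V=1$ on $\mathcal W$. By the minimax theorem, $\inf_\Lambda\max_{\mathcal W}\langle\Lambda,W\rangle\le1$. This is a convex program. ∎

**Removing the dominant directions.** Put $r=L+2$ and $\eta=\delta/R$. For $M\succeq0$, let
$$\kappa_r(M)=\max\{\langle P,M\rangle:0\preceq P\preceq I,\ \mathrm{tr}P\le r\}$$
be the sum of the $r$ largest eigenvalues of $M$.

**Lemma 3.4.** *In time $\exp\big(O(r(R/\delta)^2\log(R/\delta))\big)$ times a polynomial, one can list points of $\mathcal W$, one of which satisfies*
$$\langle A,W\rangle\ge(1-\delta)\mathrm{Opt}(A)\qquad\text{and}\qquad\kappa_r(\Lambda^{1/2}\Sigma\Lambda^{1/2})\le\eta,\tag{8}$$
*where $\Sigma=W-mm^{\mathsf T}$.*

*Proof.* Guess $v\in[(1-\delta)\mathrm{Opt}(A),\mathrm{Opt}(A)]$ among the powers of $1-\delta$. Let $\mathcal W'$ be the part of $\mathcal W$ where $\langle A,W\rangle\ge v$. It contains $(x^*,x^*x^{*\mathsf T})$. For $u\in\mathbb R^{nd}$, the matrix
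$$M_u(m,W)=\Lambda^{1/2}\Sigma\Lambda^{1/2}+(\Lambda^{1/2}m-u)(\Lambda^{1/2}m-u)^{\mathsf T}$$
is an affine function of $(m,W)$.

Start with $u=0$ and minimize $\kappa_r(M_u)$ over $\mathcal W'$. If the minimum is at most $\eta$, the minimizer satisfies (8). Otherwise, the dual program gives $0\preceq P\preceq I$ with $\mathrm{tr}P\le r$ and $\langle P,M_u\rangle>\eta$ on all of $\mathcal W'$. In particular $\langle e,Pe\rangle>\eta$, where $e=\Lambda^{1/2}x^*-u$. Initially $|e|^2\le2$, and $|e|$ will only decrease.

Let $E$ be spanned by the eigenvectors of $P$ with eigenvalue at least $\eta/4$. Then $\dim E\le4r/\eta$, and the projection of $e$ onto $E$ has squared length greater than $\eta/2$. Branch over the points $z$ of a $(\sqrt\eta/2)$-net of the ball of radius $\sqrt2$ in $E$, replacing $u$ by $u+z$. In one branch, $|e|^2$ drops by at least $\eta/4$.

That branch stops within $8/\eta$ rounds, so we cut off all branches at this depth. Each net has size $\exp(O((r/\eta)\log(1/\eta)))$. ∎

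**The rounding.** The following proposition is the core of the algorithm.

**Proposition 3.5.** *Let $m\in\mathbb R^{nd}$, $\Sigma\succeq0$, $\Lambda\succeq0$, $\Lambda\succeq A$ and $\rho>0$, and put $\kappa=\kappa_r(\Lambda^{1/2}\Sigma\Lambda^{1/2})$. Let $\varphi_1,\dots,\varphi_{r-1}$ be efficiently computable convex $O(1)$-Lipschitz functions on $\mathbb R^d$. One can find $x$ such that*
$$Q(x)\ge Q(m)+\langle A,\Sigma\rangle-\kappa-\rho,$$
$$\sum_i\varphi_l(x_i)\le\sum_i\mathbb E\,\varphi_l(m_i+\Sigma_{ii}^{1/2}\mathbf g)+\rho\qquad(1\le l<r),$$
*where $\mathbf g$ is a standard Gaussian vector in $\mathbb R^d$. The time is polynomial in the input length and in $r$, $1/\rho$, $\kappa$, $|m|$, $\|\Sigma\|_{op}$ and $\|\Sigma^{1/2}A\Sigma^{1/2}\|_{op}$.*

*Proof.* Let $\tau$ be a small constant multiple of $\rho/n$. For $t\in[0,1]$ define
$$u_0(t,x)=-Q(x)-(1-t)\big(\langle A,\Sigma\rangle-\kappa\big),$$
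$$u_l(t,x)=\sum_i\mathbb E\,\varphi_l\Big(x_i+\big((1-t)\Sigma_{ii}+\tau^2I\big)^{1/2}\mathbf g\Big)\qquad(1\le l<r).$$
For $l\ge1$ the function $u_l$ is convex in $x$. Its Hessian is block diagonal, so $\partial_tu_l=-\frac12\langle\nabla^2u_l,\Sigma\rangle$. Because of the smoothing by $\tau$, its derivatives of orders one to four are polynomially bounded.

Start at $(0,m)$ and take $T$ steps. At $(t,x)$, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the $r$ vectors $\Sigma^{1/2}\nabla u_l(t,x)$, $0\le l<r$. Consider the moves to $(t+1/T,\,x+h_j)$, where
$$h_j=\sqrt{nd/T}\;\Sigma^{1/2}\Pi e_j,\qquad j\in[nd].$$
Every $h_j$ is orthogonal to all the gradients. For uniform $j$ we have $\mathbb E_jh_jh_j^{\mathsf T}=\Sigma^{1/2}\Pi\Sigma^{1/2}/T$.

Let $\Delta_l$ be the change in $u_l$, and write $\Sigma'=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}\succeq0$. By Taylor's formula there is a polynomially bounded $B$, independent of $T$, such that $|\Delta_l|\le B/T$ for all $l$, and
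$$\mathbb E_j\Delta_l\le-\frac1{2T}\langle\nabla^2u_l,\Sigma'\rangle+BT^{-3/2}\le BT^{-3/2}\qquad(l\ge1).$$
For $l=0$ we have
$$T\,\mathbb E_j\Delta_0=\langle A,\Sigma'\rangle-\kappa\le\langle\Lambda,\Sigma'\rangle-\kappa\le0,$$
because $I-\Pi$ is a projection of rank at most $r$.

Put $D_l=u_l(t,x)-u_l(0,m)-tBT^{-1/2}$. Its increments have nonpositive mean and absolute value at most $2B/T$. Since $(D+\Delta)_+^2\le D_+^2+2D_+\Delta+\Delta^2$, some $j$ increases $\sum_l(D_l)_+^2$ by at most $4rB^2/T^2$. We choose such a $j$ at each step. At the end,
$$u_l(1,x)\le u_l(0,m)+3B\sqrt{r/T}\qquad(0\le l<r).$$

Take $T$ so that the last term is at most $\rho/2$. The case $l=0$ is the first assertion. For $l\ge1$, Jensen's inequality gives $\sum_i\varphi_l(x_i)\le u_l(1,x)$, and removing $\tau$ changes $u_l(0,m)$ by $O(n\tau)\le\rho/2$. ∎

*Proof of Theorem 1.1, part 1.* Let $(m,W)$ satisfy (8), and let $\xi_i$ be as in (6). Consider the model $(\xi_I,I)$. It has $\mu=m_I$, and the conditional covariance of $G$ dominates $\Sigma_{II}$.

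For $a,b\in[0,1]$, apply Proposition 3.5 to $am$ and $b^2\Sigma$, with $\rho=\eta$ and the $r-1$ functions $(|\cdot|_Y-\theta_l)_+$, $0\le l\le L$. This takes polynomial time, since
$$\|\Sigma^{1/2}A\Sigma^{1/2}\|_{op}\le\langle\Lambda,W\rangle+\langle\Lambda-A,W\rangle\le4.$$
The output $x$ satisfies
$$Q(x)\ge a^2Q(m)+b^2\langle A,\Sigma\rangle-2\eta.\tag{9}$$

Put $f=|x_I|_Y$ and $h=|a\mu+bG|_Y$. Increasing a Gaussian covariance increases the expectation of a convex function. Hence $\mathbb E(f-\theta_l)_+\le\mathbb E(h-\theta_l)_++\eta/n$ for all $l$. By (5) and (7), $\|h\|_X\le4\Gamma$.

For $s\ge1/n$ we therefore have $h^*(s)\le\theta_L$, so some $\theta_l$ lies between $h^*(s)$ and $(1+\delta)h^*(s)+\delta$. Using this $\theta_l$ in (4) gives
$$f^{**}(s)\le(1+\delta)h^{**}(s)+2\delta.$$
The same bound holds for $s<1/n$, where $f^{**}$ is constant. By (F2),
$$\|x\|\le(1+\delta)\|a\mu+bG\|+2\delta.\tag{10}$$

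Let $(a_1,a_2)$ and $(b_1,b_2)$ range over a $\delta$-net of the positive quarter of the unit circle, and let $x^{(j)}$ be the output for $(a_j,b_j)$. By (8) and (9),
$$Q(x^{(1)})+Q(x^{(2)})\ge\langle A,W\rangle-4\eta\ge(1-5\delta)\mathrm{Opt}(A).$$
By (2), (7) and (10), for some choice in the net,
$$\|x^{(1)}\|^2+\|x^{(2)}\|^2\le(1+O(\delta))\Gamma^2.$$
So one of these two vectors satisfies $Q(x)/\|x\|^2\ge(1-O(\delta))\mathrm{Opt}(A)/\Gamma^2$.

The algorithm outputs the best vector found, after normalization. Since $r=O_\delta(\log n)$, Lemmas 3.2 and 3.4 give the stated running times. ∎

## 4 ETH hardness

**Theorem 4.1.** *For every $C<\Gamma^2$ there is a reduction, running in time $\exp(\sqrt N(\log N)^{O(1)})$, from 3SAT formulas with $N$ clauses to matrices $A$ with the following properties.*

* Completeness: *if the formula is satisfiable, then $\mathrm{Opt}(A)>C$.*
* Soundness: *otherwise, $\mathrm{Opt}(A)\le1$.*

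The instance has $\log n\le\sqrt N(\log N)^{O(1)}$. An algorithm with running time $n^{(\log n)^{1-\varepsilon}}$ and ratio $C$ would therefore solve 3SAT in time $2^{o(N)}$. So Theorem 4.1, together with Subsection 4.4, proves part 2 of Theorem 1.1.

### 4.1 The reduction

**The model.** Choose a model with $\|\xi\|=1$ and $S(\xi,\omega)>C$. By (F3), $S$ is lower semicontinuous under small changes in the values and probabilities of the model. By (F2), such changes increase $\|\xi\|$ only slightly. So we may assume that the probabilities are rational and that neither $\mu$ nor $G$ vanishes identically.

After splitting atoms, $\omega$ is uniform on $[s]$, and given $\omega$ the variable $\xi$ is uniform on a list $z_{\omega,1},\dots,z_{\omega,J}$. By Lemma 2.1 there are $\alpha,\beta$ such that
$$\alpha+\beta>C,\qquad\alpha a^2+\beta b^2<\|a\mu+bG\|^2\quad\text{whenever }a^2+b^2=1.\tag{11}$$

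Let $W_1$ be the Wasserstein distance between laws on $\mathbb R^d$. By (F3), (11) and compactness of the circle, there is $\delta>0$ such that, for $a^2+b^2=1$ and every random vector $\zeta$,
$$W_1(\zeta,\,a\mu+bG)\le\delta\quad\Longrightarrow\quad\|\zeta\|^2\ge\alpha a^2+\beta b^2.\tag{12}$$
Put $B=4\max\{|\alpha|,|\beta|\}/\delta^2$. The reduction uses three more constants: an integer $k$, and then $\eta>0$ and an integer $K\ge2k$. They are chosen in Subsections 4.2 and 4.3. Note that $B$ does not depend on them.

**The tensors.** We first bring Theorem 2.2 into the form that we need.

**Lemma 4.2.** *Fix $k$ and $\eta$. In time $\exp(\sqrt N(\log N)^{O(1)})$ one can construct a real Euclidean space $H$ and subspaces $\mathcal T_j\subseteq\mathrm{Sym}^j(H)$, $1\le j\le k$, with the following properties.*

* *If the formula is satisfiable, then some unit vector $w\in H$ has $w^{\otimes j}\in\mathcal T_j$ for all $j$.*
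* *Otherwise, $\|T_{(i)}\|_{op}\le2\sqrt\eta\,|T|$ for all $T\in\mathcal T_j$ and $1\le i<j$.*

*Proof.* Take two copies of $\mathbb C^D\otimes\mathbb C^D$. Let $M_1$ act as $M_0$ on the first factor of the first copy and the second factor of the second copy. In the satisfiable case, $M_1$ fixes $z\otimes z$, where $z=u\otimes v$. Otherwise, its expectation is at most $\eta$ in every state that is a product across the two copies.

Let $H$ be the real space of Hermitian operators on one copy, with the trace inner product. Define $M$ on $H\otimes H$ by $M(T)=M_1TM_1$. Then $0\preceq M\preceq I$. In the satisfiable case, $M$ fixes $w\otimes w$, where $w=zz^*$. Otherwise, for unit vectors $y,y'\in H$, the operators $y^2$ and $y'^2$ are density matrices, and so
$$\langle y\otimes y',M(y\otimes y')\rangle\le\mathrm{tr}\big(M_1(y^2\otimes y'^2)\big)\le\eta.\tag{13}$$

Put $\mathcal T_1=H$. For $j\ge2$, compress $M\otimes I$ to $\mathrm{Sym}^j(H)$, and let $\mathcal T_j$ be spanned by the eigenvectors with eigenvalue at least $1-\eta$. The first assertion follows.

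For the second, take unit vectors $T\in\mathcal T_j$, $y\in H^{\otimes i}$ and $y'\in H^{\otimes(j-i)}$. Let $M$ act on one factor of $y$ and one factor of $y'$. Since $T$ is symmetric,
$$|T-MT|^2\le\langle T,(I-M)T\rangle\le\eta.$$
The reduced state of $y\otimes y'$ on those two factors is a mixture of real product states. Hence $|M(y\otimes y')|^2\le\eta$ by (13). Together these give $|\langle T,y\otimes y'\rangle|\le2\sqrt\eta$. ∎

**The polynomials.** For a standard Gaussian vector $\gamma\in\mathbb R^J$ and $c\in[J]$, let $\chi_c(\gamma)$ be the indicator that $\gamma_c$ is the largest coordinate. Expand it as
$$\chi_c=\frac1J+\sum_{j\ge1}I_j(h_{c,j}),\qquad h_{c,j}\in\mathrm{Sym}^j(\mathbb R^J).$$
The family $(\chi_c)$ is symmetric under permutations and sums to 1. Hence there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ such that
$$j!\,\langle h_{c,j},h_{c',j}\rangle=\lambda_j\Big(\frac{\mathbf 1_{c=c'}}J-\frac1{J^2}\Big).\tag{14}$$
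From now on we omit the indices $j$ with $\lambda_j=0$.

Let $\mathbf g$ be a standard Gaussian vector in $H\otimes\mathbb R^J$. For $a\in\mathbb R$ and $T=(T_j)\in\bigoplus_{j\le k}\mathcal T_j$, define
$$F_{a,T}(\omega,\mathbf g)=a\mu_\omega+\sum_{c=1}^Jz_{\omega,c}\sum_{j\le k}I_j(T_j\otimes h_{c,j})(\mathbf g),\qquad b(T)^2=\sum_{j\le k}\lambda_j|T_j|^2.$$
By (14), conditionally on $\omega$, the vector $F_{a,T}$ has mean $a\mu_\omega$ and covariance $b(T)^2\,\mathrm{Cov}(\xi\mid\omega)$. Thus moving mass between chaos levels cannot change the shape of the covariance. In particular,
$$\mathbb E|F_{a,T}|^2=a^2\,\mathbb E|\mu|^2+b(T)^2\,\mathbb E|G|^2.\tag{15}$$

**The coordinates.** By the Seymour–Zaslavsky theorem [24], there is a finite set of reals, of size a power of two, whose uniform distribution has the same first $K$ moments as a standard Gaussian. Take $K$-wise independent variables with this distribution, using the standard construction by polynomials over a field of characteristic two. This gives a multiset $\Omega\subseteq H\otimes\mathbb R^J$ of size $(J\dim H)^{O(1)}$. Every polynomial of degree at most $K$ has the same mean on $\Omega$ as under the Gaussian measure.

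The spins are indexed by $[s]\times\Omega$, so $n=s|\Omega|$. Write $\|x\|_2^2=\frac1n\sum_i|x_i|^2$. Since $K\ge2k$, the restrictions of the $F_{a,T}$ to $[s]\times\Omega$ satisfy (15). They form a subspace $\mathcal F\subseteq(\mathbb R^d)^n$.

**The quadratic form.** Write $x=F_{a,T}+e$ with $e\perp\mathcal F$. By (15), $a$ and $T$ are linear functions of $x$. Define
$$Q(x)=\alpha a^2+\beta\,b(T)^2-B\|e\|_2^2,$$
and let $A$ be the matrix of $Q$. It can be computed in the stated time.

### 4.2 Completeness

Let $w$ be as in Lemma 4.2, and put $T_j=w^{\otimes j}$ and $\gamma=(\langle\mathbf g,w\otimes e_c\rangle)_{c\in[J]}$. Then $I_j(T_j\otimes h_{c,j})(\mathbf g)=I_j(h_{c,j})(\gamma)$. Define
$$x(\omega,\mathbf g)=z_{\omega,c},$$
where $c$ is the index of the largest coordinate of $\gamma$, with ties broken in a fixed way.

Under the Gaussian measure, $x$ has the law of $\xi$, and
$$\mathbb E|x-F_{1,T}|^2=\mathbb E|G|^2\sum_{j>k}\lambda_j.$$
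On $\Omega$, the vector $\gamma$ has Gaussian moments up to degree $K$, whatever the formula and $w$ may be. By the method of moments, as $K\to\infty$, the distribution of $c$ and the quantity $\|x-F_{1,T}\|_2^2$ converge to their Gaussian values, uniformly in the formula and in $w$.

Given $\sigma>0$, we can therefore choose $k$ such that, for all sufficiently large $K$,
$$\|x\|\le1+\sigma,\qquad\|x-F_{1,T}\|_2\le\sigma,\qquad b(T)\ge1-\sigma.$$
The first inequality uses (F2). Write $x=F_{a',T'}+e$ with $e\perp\mathcal F$. Then $\|e\|_2\le\sigma$. By (15), $a'=1+O(\sigma)$ and $b(T')=1+O(\sigma)$. Hence
$$Q(x)\ge\alpha+\beta-O(\sigma)-B\sigma^2,$$
with constants depending only on the model, $\alpha$ and $\beta$. By (11), $Q(x)>C\|x\|^2$ when $\sigma$ is small enough. This fixes $k$.

### 4.3 Soundness

**Lemma 4.3.** *For sufficiently small $\eta$ and sufficiently large $K$, the following holds. If the formula is unsatisfiable and $a^2+b(T)^2=1$, then the law of $F_{a,T}$ on $[s]\times\Omega$ is within $W_1$-distance $\delta/2$ of the law of $a\mu+b(T)G$.*

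*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $K\to\infty$. We have $|T_j|\le\lambda_j^{-1/2}$. So, after passing to a subsequence, $a$ and all the $|T_j|$ converge. Let $b$ be the limit of $b(T)$.

Fix $\omega$. Each coordinate of the degree $j$ part of $F_{a,T}$ is $I_j(f)$, where $f=T_j\otimes h$ for a fixed tensor $h$. By Lemma 4.2, for $1\le i<j$,
$$\|f_{(i)}f_{(i)}^{\mathsf T}\|_{HS}\le\|f_{(i)}\|_{op}\,|f|\le2\sqrt\eta\,|f|^2\longrightarrow0.$$
By Theorem 2.3, under the Gaussian measure all moments of $F_{a,T}(\omega,\cdot)$ converge. Their limits are the moments of the Gaussian with mean $a\mu_\omega$ and covariance $b^2\,\mathrm{Cov}(\xi\mid\omega)$.

Moments of order at most $K/k$ are the same on $\Omega$. A Gaussian law is determined by its moments, so the laws on $\Omega$ converge to the same limit. Their second moments are bounded, so they converge in $W_1$. Averaging over $\omega$ gives a contradiction. ∎

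Fix $\eta$ and $K$ so that Lemma 4.3 and Subsection 4.2 both apply. Suppose that the formula is unsatisfiable, and let $x=F_{a,T}+e$ satisfy $Q(x)>0$. Then $(a,T)\ne0$, so we may rescale to get $a^2+b(T)^2=1$.

Positivity of $Q(x)$ and the choice of $B$ give $\|e\|_2\le\delta/2$. By Lemma 4.3, the law of $x_I$ is within distance $\delta$ of the law of $a\mu+b(T)G$. Now (12) yields
$$Q(x)\le\alpha a^2+\beta\,b(T)^2\le\|x\|^2.$$
Thus $\mathrm{Opt}(A)\le1$, and Theorem 4.1 is proved. ∎

### 4.4 Removing diagonal entries

Suppose that $X\subseteq L_p$ for some $p>1$. The inclusion is then bounded. We use a duplication argument like the one in [18].

Replace each spin $x_i$ by $D'$ spins $x_{i,1},\dots,x_{i,D'}$, and let $\bar x_i$ be their average. By (F2), $\|\bar x\|\le\|x\|$, with equality when the copies agree. So the form $x\mapsto Q(\bar x)$ has the same optimum as $Q$.

Our form satisfies $|Q(x)|=O(\|x\|_2^2)$, so $\|A\|_{op}=O(1/n)$. If $\|x\|\le1$, then
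$$\sum_{i,j}|x_{i,j}|=O(nD')\qquad\text{and}\qquad\max_{i,j}|x_{i,j}|=O\big((nD')^{1/p}\big).$$
The diagonal blocks of the new form therefore contribute at most
$$\frac{\|A\|_{op}}{D'^2}\sum_{i,j}|x_{i,j}|^2=O\big(n^{1/p}D'^{\,1/p-1}\big)$$
in absolute value. This is $o(1)$ when $D'$ is a large enough power of $n$, so these blocks can be deleted. Applying Theorem 4.1 with a constant strictly between $C$ and $\Gamma^2$ completes the proof of Theorem 1.1.

## 5 Discussion and open problems

* Our lower bound is quasipolynomial and assumes ETH. It is not an NP-hardness result. Is $\Gamma^2$ always an NP-hardness threshold, as it is for $\ell_p$ with $p>2$ [14]? NP-hardness of the problem in Theorem 2.2 would imply this, since the rest of our reduction has polynomial size.

* Can finite cotype be dropped from the polynomial time guarantee? It is used only in Lemma 3.2. The first case to consider is weak $L_p$ with $p>2$.

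* Our norms are unchanged when every spin is repeated the same number of times. For an arbitrary sequence of symmetric norms on $\mathbb R^n$, the relevant geometry may involve only $n^{o(1)}$ coordinates, and we do not determine the threshold.

* When $\Gamma=\infty$, how fast must the approximation ratio grow with $n$? We do not know the answer for $\ell_p$ with $1<p<2$.
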